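# Optimal Dimension-Free Approximation Ratios for Domain Adaptation with Margin Disparity Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin disparity discrepancy (MDD) of Zhang, Liu, Long and Jordan gives every classifier a bound on its target error. Write the best of these bounds as $\mathrm{opt}+\lambda$, where $\lambda$ is the ideal joint loss. We ask how closely a learner can approach it with a sample size that depends on the margin but not on the dimension. A learner that must output a linear classifier can reach expected error $\frac98\,\mathrm{opt}+\lambda+\epsilon$ with two classes, and $\frac54\,\mathrm{opt}+\lambda+\epsilon$ with three or more. Both constants are optimal: any smaller one requires a number of target samples linear in the dimension. Minimizing the empirical MDD bound can lose a factor of $2$, which for $\lambda=0$ is no better than ignoring the target data. Improper learners lose nothing. Our optimal proper learner adds to the main classifier a small multiple of a randomly chosen auxiliary classifier, and it applies to every bounded convex class of scoring functions.

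## 1. Introduction

Linear classifiers can be learned in very high dimension because the number of examples needed depends on the margin and not on the number of features. In unsupervised domain adaptation, the labels come from a source distribution, and the classifier is tested on a target distribution of which only unlabeled examples are available. One would like margins to play the same role there.

The classical theory bounds the target error through a discrepancy between the two distributions (Mansour et al., 2009; Ben-David et al., 2010). Zhang et al. (2019) extended it to scoring functions and margin losses. They assign to each scoring function $f$ a value $B(f)$, the sum of its source margin loss and its margin disparity discrepancy, and show that its target error is at most $B(f)+\lambda$. Their algorithm is designed to minimize the empirical version of $B$ through a game between $f$ and an auxiliary classifier.

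The two players are treated differently. The auxiliary classifier enters the discrepancy through its margins, but the main classifier enters only through its hard labels. For linear classifiers, this brings the VC-dimension into the generalization bound. It is therefore unclear how much of the guarantee $\mathrm{opt}=\inf_f B(f)$ survives when the dimension exceeds the sample size. Constant factors matter here. When $\lambda=0$, training on the source alone already gives error $2\,\mathrm{opt}+\epsilon$, so the whole worst-case value of the target data lies between the factors $1$ and $2$.

This work determines the factors that can be attained independently of the dimension. A learner is called proper if it outputs a linear classifier.

| Learner | Factor in front of $\mathrm{opt}$ |
|---|---|
| Any minimizer of the empirical MDD bound | at least $2$ |
| Best proper learner, with high probability | between $3/2-2^{2-k}$ and $3/2$ |
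| Best proper learner, in expectation, $k\ge3$ classes | exactly $5/4$ |
| Best proper learner, in expectation, $k=2$ classes | exactly $9/8$ |
| Best improper learner, in expectation | exactly $1$ |

The upper bounds for proper learners come from a post-processing step. The auxiliary classifier, which is normally discarded after training, is used to decide the points on which the main classifier is nearly tied. The lower bounds hold for all proper learners, whatever discrepancy they use and however much computation they spend.

## 2. Preliminaries

We follow the notation of Zhang et al. (2019). All suprema and selections are assumed measurable.

### 2.1. Learning Setup

The source $P$ and the target $Q$ are distributions on $\mathcal X\times\mathcal Y$, with $\mathcal Y=\{1,\dots,k\}$. The learner receives an i.i.d. labeled sample $\widehat P$ of size $n$ and the inputs of an independent i.i.d. sample $\widehat Q$ of size $m$.

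Let $\mathcal F$ be a class of scoring functions $f:\mathcal X\times\mathcal Y\to[-L,L]$. The classifier $h_f$ predicts a label of maximal score. Ties go to the largest label; any other fixed order is equivalent after renaming the labels. The error rate is $\mathrm{err}_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. The only complexity measure we use is the Rademacher complexity of the scores,
$$\mathfrak R_{m,D}=\mathbb E\sup_{f\in\mathcal F,\,y\in\mathcal Y}\Big|\frac1m\sum_{i=1}^m\sigma_if(x_i,y)\Big|,$$
where the $x_i$ are drawn from $D$ and the $\sigma_i$ are uniform signs.

In the *linear class* $\mathcal F_d$, an input is a tuple $(x^{(1)},\dots,x^{(k)})$ of vectors in the unit ball of $\mathbb R^d$, as produced by a joint feature map. The scores are
$$f_w(x,y)=\langle w,x^{(y)}\rangle,\qquad\|w\|\le1 .$$
For $k=2$ the classifiers are halfspaces in $x^{(1)}-x^{(2)}$. This class is convex, with $L=1$ and $\mathfrak R_{m,D}\le\sqrt{k/m}$.

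### 2.2. Margin Loss and Margin Disparity Discrepancy

The margin of $f$ is $\rho_f(x,y)=\frac12\big(f(x,y)-\max_{y'\ne y}f(x,y')\big)$. It is nonnegative at $y=h_f(x)$ and nonpositive at every other label. Moreover $|\rho_f|\le L$ for $f\in\mathcal F$, and
$$\rho_{f+tg}\ge\rho_f+t\rho_g\qquad(t\ge0).\tag{1}$$

Fix $0<\rho\le L$. Let $\Phi_\rho(u)=\min\{1,\max\{0,1-u/\rho\}\}$ and $\Psi_\rho=1-\Phi_\rho$. The margin loss, the margin disparity and the MDD are
$$\mathrm{err}^{(\rho)}_D(f)=\mathbb E_D\,\Phi_\rho(\rho_f(x,y)),\qquad \mathrm{disp}^{(\rho)}_D(f',f)=\mathbb E_D\,\Phi_\rho(\rho_{f'}(x,h_f(x))),$$
$$d^{(\rho)}_{f,\mathcal F}(P,Q)=\sup_{f'\in\mathcal F}\big(\mathrm{disp}^{(\rho)}_Q(f',f)-\mathrm{disp}^{(\rho)}_P(f',f)\big).$$
We write
$$B(f)=\mathrm{err}^{(\rho)}_P(f)+d^{(\rho)}_{f,\mathcal F}(P,Q),\qquad\mathrm{opt}=\inf_{f\in\mathcal F}B(f),\qquad\lambda=\inf_{f\in\mathcal F}\big(\mathrm{err}^{(\rho)}_P(f)+\mathrm{err}^{(\rho)}_Q(f)\big),$$
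and $\widehat B$ for $B$ computed on $(\widehat P,\widehat Q)$.

**Lemma 2.1.** *For all distributions $P,Q$, including empirical ones, and all $f,f'\in\mathcal F$:*

(a) $\mathrm{disp}^{(\rho)}_Q(f',f)\le B(f)+\mathrm{err}^{(\rho)}_P(f')$;

(b) $\mathrm{err}_Q(h_f)\le B(f)+\mathrm{err}^{(\rho)}_P(f')+\mathrm{err}^{(\rho)}_Q(f')$;

(c) $\mathrm{disp}^{(\rho)}_Q(f,f)\le B(f)$.

Parts (a) and (b) are the argument by which Zhang et al. prove $\mathrm{err}_Q(h_f)\le B(f)+\lambda$. Part (c) says that $B(f)$ also limits the target mass on which $f$ is nearly tied.

## 3. Theoretical Guarantees

In this section we formulate the question and state matching upper and lower bounds. The proofs are given in Appendices A–C.

### 3.1. Dimension-Free Ratios

**Definition 3.1 (Dimension-Free Ratio).** Fix $k$. A possibly randomized learner has *ratio $c$ in expectation* if, given $\rho$ and $\epsilon$, its output $\hat h$ for the class $\mathcal F_d$ satisfies
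$$\mathbb E\,\mathrm{err}_Q(\hat h)\le c\cdot\mathrm{opt}+\lambda+\epsilon$$
whenever $n$ and $m$ exceed a threshold independent of $d$, $P$ and $Q$. It has *ratio $c$ with high probability* if, given also $\delta$, the same bound holds for $\mathrm{err}_Q(\hat h)$ with probability at least $1-\delta$. It is *proper* if it always outputs $h_g$ for some $g$ in the class.

The baseline follows from Lemma 2.1. For all $f,g\in\mathcal F$,
$$\mathrm{err}_Q(h_g)\le\mathrm{disp}^{(\rho)}_Q(g,f)+\mathrm{err}_Q(h_f)\le\mathrm{err}^{(\rho)}_P(g)+2B(f)+\lambda .$$
Thus, when $\lambda=0$, minimizing the source margin loss achieves the factor $2$ without any target data.

Let $\kappa_2=1/8$, and $\kappa_k=1/4$ for $k\ge3$.

**Theorem 3.2 (Optimal Ratios).**

1. *The smallest ratio in expectation of a proper learner is $1+\kappa_k$.*
2. *A deterministic proper learner has ratio $3/2$ with high probability. No proper learner has a ratio below $3/2-2^{2-k}$ with high probability.*
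3. *The smallest ratio in expectation of an arbitrary learner is $1$.*

### 3.2. Generalization Bounds

The results of this subsection hold for any bounded class $\mathcal F$. Fix $\epsilon\in(0,1/2]$ and put
$$t_0=\frac{\epsilon\rho}{L},\qquad\tau=\epsilon t_0\rho,\qquad\mathcal G=\{f+tf'':f,f''\in\mathcal F,\ 0\le t\le1\}.$$
The functions $f+tf''$ and $(f+tf'')/(1+t)$ induce the same classifier. Hence an output in $\mathcal G$ is proper whenever $\mathcal F$ is convex.

We first introduce an objective that also charges the main classifier for small margins, at the much finer scale $\tau$.

**Definition 3.3 (Two-Margin Objective).** For $g\in\mathcal G$, $f'\in\mathcal F$ and a distribution $\pi$ on $\mathcal G$, let
$$\ell(g,f';x)=\sum_{y\in\mathcal Y}\Phi_\tau(\rho_g(x,y))\,\Psi_\rho(\rho_{f'}(x,y)),$$
$$\widehat U(\pi)=\sup_{f'\in\mathcal F}\Big(\mathbb E_{g\sim\pi}\,\mathbb E_{\widehat Q}\,\ell(g,f';x)-\mathrm{err}^{(\rho)}_{\widehat P}(f')\Big).$$

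The main step converts the hard labels of an arbitrary $f$ into predictions with margin $\tau$, at a controlled cost.

**Proposition 3.4 (Rounding).** *For all samples and every $f\in\mathcal F$, there is a distribution $\pi_f$ on functions $f+tf''\in\mathcal G$ such that*
$$\widehat U(\pi_f)\le\widehat B(f)+\kappa\,\mathrm{disp}^{(\rho)}_{\widehat Q}(f,f)+3\epsilon\tag{2}$$
*with $\kappa=\kappa_k$. With $\kappa=1/2$, one can take $\pi_f$ to be a point mass.*

The constants have a simple interpretation. Suppose that the adversary draws $f'$ from a distribution $\mu$, and that we draw $f''$ independently from the same distribution. Where $f$ is confident, adding $tf''$ changes nothing. At a nearly tied point, let $p$ be the probability that $f'$ disagrees with $h_f$. With two classes, following $f''$ costs $2p(1-p)$ in place of $p$, an excess of at most $1/8$. With more classes, $f+tf''$ may select a label that neither summand predicts. The cost can then be $1-(1-p)^2$, an excess of at most $1/4$.

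**Theorem 3.5 (Generalization Bound).** *With probability at least $1-3\delta$, the following holds for all $f\in\mathcal F$, all $\kappa\ge0$ and all $\pi_f$ satisfying (2):*
$$\mathbb E_{g\sim\pi_f}\mathrm{err}_Q(h_g)\le(1+\kappa)\widehat B(f)+\lambda+4\epsilon+\frac{4kL}{\epsilon^2\rho^2}\,\mathfrak R_{m,Q}+\sqrt{\frac{\log\frac1\delta}{2n}}+2\sqrt{\frac{\log\frac1\delta}{2m}} .$$

Theorem 3.7 of Zhang et al. (2019) involves the complexity of the class $\Pi_{\mathcal H}\mathcal F=\{x\mapsto f'(x,h_f(x))\}$. That term is absent here. Applying our bound to a near-minimizer of $\widehat B$ gives the upper bounds in parts 1 and 2 of Theorem 3.2, with
$$n=O\Big(\frac{k^3}{\rho^2\epsilon^2}+\frac{\log\frac1\delta}{\epsilon^2}\Big),\qquad m=O\Big(\frac{k^3}{\rho^4\epsilon^6}+\frac{\log\frac1\delta}{\epsilon^2}\Big).\tag{3}$$

### 3.3. Lower Bounds

The constants above come from one particular rounding scheme. The next theorem shows that no other proper learner improves on them.

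**Theorem 3.6 (Lower Bound for Proper Learners).** *Fix $k$.*

(a) *For every $c<1+\kappa_k$ there are $\rho_0,\epsilon_0,a>0$ with the following property. For all $\rho\le\rho_0$, all $n$, all $1\le m\le ad$ and every proper learner for $\mathcal F_d$, there is a pair $(P,Q)$ with $\lambda=0$ and*
$$\mathbb E\,\mathrm{err}_Q(\hat h)\ge c\cdot\mathrm{opt}+\epsilon_0 .$$

(b) *For $k\ge3$ and $c<3/2-2^{2-k}$, the same statement holds with the conclusion that $\mathrm{err}_Q(\hat h)\ge c\cdot\mathrm{opt}+\epsilon_0$ with probability at least $1/4$.*

Since $\lambda=0$ in these examples, allowing a larger coefficient on $\lambda$ would not help.

For $k=2$, the level sets of all losses in $B$ are Boolean combinations of boundedly many halfspaces. By VC theory, $O(d)$ samples then give the factor $1$ at any fixed accuracy and confidence. Hence, for small fixed $\rho$ and $\epsilon$, the target sample complexity of proper adaptation is $\Theta(d)$ when $1\le c<9/8$, and is independent of $d$ when $c\ge9/8$.

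We finally show that the rounding step cannot be skipped.

**Theorem 3.7 (Lower Bound for MDD Minimization).** *For every $k$ and $c<2$ there are $\rho_0,\epsilon_0,\xi,a>0$ with the following property. For all $\rho\le\rho_0$ and $1\le m\le ad$ there is a pair $(P,Q)$ with $\lambda=0$ on which, for all $f\in\mathcal F_d$,*
$$\widehat B(f)\le\inf\widehat B+\xi\quad\Longrightarrow\quad\mathrm{err}_Q(h_f)\ge c\cdot\mathrm{opt}+\epsilon_0 .$$
*This holds with probability tending to $1$ as $m\to\infty$, uniformly in $d$ and $n$.*

In these examples every near-minimizer overfits the *unlabeled* sample. Its error on fresh target points is almost twice its error on the target points used in training.

## 4. Algorithm

We now describe learners that attain the ratios of Theorem 3.2.

### 4.1. Minimax Optimization Problem

Given $f$ and finitely supported distributions $\mu,\nu$ on $\mathcal F$, define
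$$V(\mu,\nu)=\mathbb E\Big[\mathbb E_{\widehat Q}\,\ell(f+tf'',f';x)-\mathrm{err}^{(\rho)}_{\widehat P}(f')\Big].$$
Here $f''\sim\mu$, $f'\sim\nu$ and $t\sim\mathrm{Unif}[t_0,2t_0]$ are independent. If $\pi$ is the law of $f+tf''$, then $\widehat U(\pi)=\sup_\nu V(\mu,\nu)$. The proper learner has three steps.

1. Find an $\epsilon$-minimizer $f$ of $\widehat B$.
2. Find an $\epsilon$-minimizer $\mu$ of $\sup_\nu V(\mu,\nu)$.
3. Draw $f''\sim\mu$ and $t\sim\mathrm{Unif}[t_0,2t_0]$, and output $h_{f+tf''}$.

Step 2 only needs to produce a distribution satisfying (2). This can be done with an *auxiliary oracle*, which maximizes over $f'\in\mathcal F$ a given signed combination of margin losses at the sample inputs. Computing the empirical MDD is one call of this kind.

**Proposition 4.1.** *If the restriction of $\mathcal F$ to the samples is compact, as it is for $\mathcal F_d$, then a distribution satisfying (2) with $\kappa=\kappa_k$ can be found with $O(k^2/\epsilon^4)$ oracle calls. The point mass for $\kappa=1/2$ needs one call.*

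### 4.2. An Improper Learner

To classify a point $x$, add it to the unlabeled sample and compute an $\epsilon$-minimizer $f$ of the resulting objective $\widehat B$, by a rule that ignores the order of the $m+1$ inputs. Then predict $h_f(x)$. This learner is improper because $f$ changes with $x$.

**Proposition 4.2.** *The expected target error of this learner is at most*
$$\mathrm{opt}+\lambda+\epsilon+\frac{2k}{\rho}\big(\mathfrak R_{n,P}+\mathfrak R_{m+1,Q}\big).$$

Thus MDD minimization attains the factor $1$ on the points to which it was adapted, although Theorem 3.7 shows that it can lose a factor $2$ on new points.

## 5. Related Work

**Domain Adaptation Theory.** The closest work is Zhang et al. (2019), which introduced the benchmark studied here. The localized discrepancies of Zhang et al. (2020a) can be smaller and yield faster rates, with complexity terms that depend on the VC-dimension. Other margin-based analyses use different measures of shift. Zhang et al. (2020b) compare pairs of scoring functions through absolute margins, and Dhouib et al. (2020) bound the target margin violation rate using optimal transport. Germain et al. (2013; 2016) prove PAC-Bayesian bounds that are dimension-free for linear classifiers. To our knowledge, none of these works gives a dimension-free ratio below $2$ relative to $\mathrm{opt}$, or a lower bound on this ratio.

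Ben-David et al. (2012) showed that proper adaptation can require unlabeled target data in settings where improper adaptation does not. Dong et al. (2025) identify the Bayes-optimal learner under a prior on adaptation problems; our lower bounds also average over a prior. Asking for optimal proper and improper approximation factors follows Bousquet et al. (2019), who did so for density estimation.

**Algorithms and Proof Techniques.** The comparison between $2p(1-p)$ and $p$ is classical for nearest neighbors and for the Gibbs rule (Cover and Hart, 1967; Haussler, Kearns and Schapire, 1994). Our contribution is to confine this loss to a set of mass about $B(f)$ while remaining proper, and to show that it is then unavoidable. The quantity $\mathrm{disp}^{(\rho)}_{\widehat Q}(f,f)$ is the unlabeled loss of transductive support vector machines (Joachims, 1999). Proposition 4.1 uses the online Frank–Wolfe method of Hazan and Kale (2012). Proposition 4.2 uses the standard leave-one-out argument (Haussler, Littlestone and Warmuth, 1994).

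## 6. Conclusion

We determined how much of the MDD guarantee a linear classifier can attain from a dimension-free sample. The optimal factor in expectation is $9/8$ for two classes and $5/4$ for more. It is attained by a small step from the main classifier toward an auxiliary one.

Some questions remain open. The high-probability ratio is sharp only as $k\to\infty$, and we have not optimized the exponents in (3). The lower bounds $5/4$ and $3/2-2^{2-k}$ use general joint feature maps, so the subclass with one weight vector per label might admit smaller constants.

## A. Generalization Bounds

**Proof of Lemma 2.1.** Distinguishing the cases $h_f(x)=y$ and $h_f(x)\ne y$ gives
$$\mathrm{disp}^{(\rho)}_P(f',f)\le\mathrm{err}^{(\rho)}_P(f')+\mathrm{err}^{(\rho)}_P(f),\qquad\mathrm{disp}^{(\rho)}_P(f,f)\le\mathrm{err}^{(\rho)}_P(f).$$
With the definition of MDD, these give (a) and (c). Since $f'$ has positive margin on at most one label,
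$$\mathbf 1[h_f(x)\ne y]\le\Phi_\rho(\rho_{f'}(x,h_f(x)))+\Phi_\rho(\rho_{f'}(x,y)).$$
Integrating over $Q$ and applying (a) gives (b). ∎

### A.1. Rounding

**Lemma A.1.** *Fix $f\in\mathcal F$ and $x$, and let $s=h_f(x)$. Let $f',f''$ be independent with the same finitely supported law on $\mathcal F$. Let $t\sim\mathrm{Unif}[t_0,2t_0]$ be independent of both, and put $g=f+tf''$. Then*
$$\mathbb E\,\ell(g,f';x)\le\mathbb E\,\Phi_\rho(\rho_{f'}(x,s))+\kappa_k\Phi_\rho(\rho_f(x,s))+2\epsilon .$$

*Proof.* Let $S=\{x:\rho_f(x,h_f(x))<3\epsilon\rho\}$ be the set of near-ties, and let $z=\rho_{f''}(x,s)$. If $x\notin S$, then (1) gives $\rho_g(x,s)\ge3\epsilon\rho-2t_0L=\epsilon\rho\ge\tau$. For every $x$ we have $\rho_g(x,s)\ge tz$ and $\tau\le t\rho$. Therefore
$$\Phi_\tau(\rho_g(x,s))\le\mathbf 1_S(x)\,\Phi_\rho(z).\tag{4}$$

Put
$$a=\mathbb E\,\Psi_\rho(\rho_{f'}(x,s)),\qquad b=\sum_{y\ne s}\mathbb E\,\Psi_\rho(\rho_{f'}(x,y)),\qquad q=\mathbb E\,\Phi_\tau(\rho_g(x,s)).$$
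At most one label has positive margin, so $a+b\le1$. By independence, $\mathbb E\ell\le qa+b$. If $x\notin S$, then $q=0$ and $\mathbb E\ell\le1-a$, which proves the claim.

Now let $x\in S$. Then $q\le1-a$ by (4), and $\kappa_k\le\kappa_k\Phi_\rho(\rho_f(x,s))+\epsilon$. So it suffices to show that $\mathbb E\ell\le1-a+\kappa_k+\epsilon$. For $k\ge3$ this follows from
$$\mathbb E\ell\le a(1-a)+(1-a)\le1-a+\tfrac14 .$$

Let $k=2$. The margins of $g$ on the two labels are $u=\rho_f(x,s)+tz$ and $-u$. With $\bar q=\mathbb E\,\Phi_\tau(-u)$ we have $\mathbb E\ell=qa+\bar qb$. Note that $\Phi_\tau(u)+\Phi_\tau(-u)=1+\Phi_\tau(|u|)$, and that $\int_{\mathbb R}\Phi_\tau(|u|)\,du=\tau$. Given $z\ne0$, the variable $u$ is uniform on an interval of length $t_0|z|$. Hence
$$\mathbb E_t\,\Phi_\tau(|u|)\le\min\{1,\epsilon\rho/|z|\}\le\Phi_\rho(|z|)+\epsilon .$$
To check the last step, put $v=|z|/\rho$. It is immediate for $v\le\epsilon$ and for $v\ge1$, and in between it reads $v+\epsilon/v\le1+\epsilon$. The final bound also holds for $z=0$. Since $\mathbb E\,\Phi_\rho(|z|)=1-a-b$, we obtain
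$$q+\bar q\le2-a-b+\epsilon .$$

If $a<b$, then using $\bar q\le1$,
$$\mathbb E\ell=\bar q(b-a)+(q+\bar q)a\le b+a(1-a-b)+\epsilon\le1-a+\epsilon .$$
If $a\ge b$, then using $q\le1-a$,
$$\mathbb E\ell=q(a-b)+(q+\bar q)b\le a(1-a)+b(1-b)+\epsilon .$$
Here $a(1-a)=(1-a)-(1-a)^2\le1-a-b^2$. So
$$\mathbb E\ell\le1-a+(b-2b^2)+\epsilon\le1-a+\tfrac18+\epsilon .\qquad∎$$

**Proof of Proposition 3.4.** Average Lemma A.1 over $\widehat Q$ and apply Lemma 2.1(a) to the samples. For every finitely supported $\mu$, this gives
$$V(\mu,\mu)\le\widehat B(f)+\kappa_k\,\mathrm{disp}^{(\rho)}_{\widehat Q}(f,f)+2\epsilon .\tag{5}$$
Let $x_1,\dots,x_m$ be the target inputs, and define vectors in $\mathbb R^{mk+1}$ by
$$\phi(f'')=\Big(\big(m^{-1/2}\,\mathbb E_t\Phi_\tau(\rho_{f+tf''}(x_i,y))\big)_{i,y},\ -1\Big),$$
$$\psi(f')=\Big(\big(m^{-1/2}\,\Psi_\rho(\rho_{f'}(x_i,y))\big)_{i,y},\ \mathrm{err}^{(\rho)}_{\widehat P}(f')\Big).$$
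Then $V(\mu,\nu)=\langle\mathbb E_\mu\phi,\mathbb E_\nu\psi\rangle$ is a bilinear game between two bounded convex subsets of $\mathbb R^{mk+1}$. Passing to their closures changes neither the upper nor the lower value. The minimax theorem therefore gives
$$\inf_\mu\sup_\nu V(\mu,\nu)=\sup_\nu\inf_\mu V(\mu,\nu)\le\sup_\nu V(\nu,\nu).$$
By (5), any $\epsilon$-minimizer $\mu$ yields (2) with $\kappa=\kappa_k$.

For the point mass, write $a_{f'}(x)=\Psi_\rho(\rho_{f'}(x,h_f(x)))$. Choose $f''$ to maximize $\mathbb E_{\widehat Q}[\mathbf 1_Sa_{f''}]$ to within $\epsilon$, and let $g=f+t_0f''$. By (4), for every $f'$,
$$\ell(g,f';\cdot)\le1-a_{f'}+\mathbf 1_S(1-a_{f''})a_{f'}\le1-a_{f'}+\tfrac12\mathbf 1_S\,(1-a_{f''}+a_{f'}).$$
The second step holds because the product of two numbers in $[0,1]$ is at most their mean. Hence
$$\mathbb E_{\widehat Q}\,\ell(g,f';x)\le\mathrm{disp}^{(\rho)}_{\widehat Q}(f',f)+\tfrac12\big(\widehat Q(S)+\epsilon\big).$$
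Finally, $\widehat Q(S)\le\mathrm{disp}^{(\rho)}_{\widehat Q}(f,f)+3\epsilon$. Lemma 2.1(a) now gives (2) with $\kappa=1/2$. ∎

### A.2. From Samples to Distributions

We use the standard multiclass margin bound in the following form.

**Lemma A.2** (Mohri et al., 2018, Theorem 9.2 and its proof). *Consider a class of scoring functions with complexity $\mathfrak R_{m,D}$, a margin $\tau>0$, and a sample $\widehat D$ of size $m$. Each of the two variables*
$$\sup_g\ \pm\big(\mathrm{err}^{(\tau)}_D(g)-\mathrm{err}^{(\tau)}_{\widehat D}(g)\big)$$
*has expectation at most $\frac{2k}{\tau}\mathfrak R_{m,D}$. Each exceeds this value by more than $\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$.*

The constant is $2k$ in place of their $4k$ because our margin includes the factor $\frac12$.

**Proof of Theorem 3.5.** Fix $f^*\in\mathcal F$ whose combined loss is at most $\lambda+\epsilon$. For every labeled point,
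$$\Phi_\tau(\rho_g(x,y))\le\ell(g,f^*;x)+\Phi_\rho(\rho_{f^*}(x,y)).$$
Apply this to the target sample with its hidden labels. For every $\pi$,
$$\mathbb E_{g\sim\pi}\,\mathrm{err}^{(\tau)}_{\widehat Q}(g)\le\widehat U(\pi)+\mathrm{err}^{(\rho)}_{\widehat P}(f^*)+\mathrm{err}^{(\rho)}_{\widehat Q}(f^*).$$
By Hoeffding's inequality, with probability at least $1-2\delta$ the last two terms sum to at most
$$\lambda+\epsilon+\sqrt{\log(1/\delta)/(2n)}+\sqrt{\log(1/\delta)/(2m)} .$$
The complexity of $\mathcal G$ is at most $2\mathfrak R_{m,Q}$. By Lemma A.2, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy
$$\mathrm{err}_Q(h_g)\le\mathrm{err}^{(\tau)}_Q(g)\le\mathrm{err}^{(\tau)}_{\widehat Q}(g)+\frac{4k}{\tau}\mathfrak R_{m,Q}+\sqrt{\log(1/\delta)/(2m)} .$$
By (2) and Lemma 2.1(c), $\widehat U(\pi_f)\le(1+\kappa)\widehat B(f)+3\epsilon$. Combining these bounds with $\tau=\epsilon^2\rho^2/L$ finishes the proof. ∎

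**Upper bounds in parts 1 and 2 of Theorem 3.2.** For a *fixed* $f_0\in\mathcal F$, the difference $\widehat B(f_0)-B(f_0)$ is at most
$$\big(\mathrm{err}^{(\rho)}_{\widehat P}-\mathrm{err}^{(\rho)}_P\big)(f_0)+\sup_{f'}\big(\mathrm{disp}^{(\rho)}_{\widehat Q}-\mathrm{disp}^{(\rho)}_Q\big)(f',f_0)+\sup_{f'}\big(\mathrm{disp}^{(\rho)}_P-\mathrm{disp}^{(\rho)}_{\widehat P}\big)(f',f_0).$$
The disparities are ordinary margin losses for the distributions relabeled by $h_{f_0}$. Lemma A.2 therefore gives
$$\mathbb E\,\widehat B(f_0)\le B(f_0)+\frac{2k}{\rho}\big(\mathfrak R_{n,P}+\mathfrak R_{m,Q}\big).\tag{6}$$
With Hoeffding's inequality, it also shows that $\widehat B(f_0)$ exceeds the right side by at most $3\sqrt{\log(1/\delta)/(2\min\{n,m\})}$, with probability at least $1-3\delta$.

Choose $f_0$ with $B(f_0)\le\mathrm{opt}+\epsilon$. An $\epsilon$-minimizer $f$ of $\widehat B$ satisfies $\widehat B(f)\le\widehat B(f_0)+\epsilon$. For $\mathcal F_d$ and sample sizes as in (3), Theorem 3.5 then gives
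$$\mathbb E_{g\sim\pi_f}\mathrm{err}_Q(h_g)\le(1+\kappa)\,\mathrm{opt}+\lambda+O(\epsilon)$$
with probability at least $1-6\delta$. For part 1, take $\kappa=\kappa_k$ and $\delta=\epsilon$. For part 2, take the point mass. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

## B. Lower Bounds

### B.1. A Common Construction

When $w_0>0$, write $w=w_0(1,\theta)$. An input is then specified by $k$ affine functions of $\theta$, which we call its scores. The *gap* of a label is its score minus the largest other score, so its margin under $f_w$ is $w_0/2$ times its gap. We write $[A]$ for the input with scores $(A(\theta),0,-1,\dots,-1)$. It receives label $1$ if $A(\theta)>0$ and label $2$ otherwise. For $\|\theta\|\le1$, let $f_\theta\in\mathcal F_d$ have weight vector $(1,\theta)/\sqrt2$, and let $h_\theta$ be its classifier.

All feature vectors below have norm at most $4$. Scaling all inputs and $\rho$ by a common factor changes no loss. Each construction therefore gives unit-ball examples for every sufficiently small margin. Unused coordinates may be added freely.

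Fix $R\in(1,\sqrt3]$ and $\gamma\in(0,1]$, and set
$$\rho=\gamma/4,\qquad\omega=(1+R^2)^{-1/2},\qquad\eta=(1-\sqrt2\,\omega)/8 .$$
Then $\omega\ge1/2$ and $0<\eta<1/25$. The source $P$ is the point mass at the input $[2\sqrt2\rho]$ with label $1$. We call the input $[1]$ the *anchor*. An input is *weak at $\theta$* if the gap of label $1$ is less than $\gamma$. Define
$$\Lambda(Q)=\sup_{\|\theta\|\le R}Q(\text{inputs weak at }\theta).$$

**Lemma B.1.** *If $Q$ gives mass at least $1-8\eta$ to the anchor, then every $\theta$ with $\|\theta\|\le1$ satisfies*
$$B(f_\theta)\le\Lambda(Q)+Q(h_\theta\ne1).$$

*Proof.* The source loss of $f_w$ is $\Phi_1(\sqrt2w_0)$, which vanishes for $f_\theta$. Let $J(w)=\mathbb E_Q\Phi_\rho(\rho_{f_w}(x,1))$. Then $\mathrm{disp}^{(\rho)}_Q(f_w,f_\theta)\le J(w)+Q(h_\theta\ne1)$. So it suffices to show that $J(w)\le\Lambda(Q)+\Phi_1(\sqrt2w_0)$ for all $\|w\|\le1$.

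If $w_0\ge\omega$, then $w=w_0(1,\theta')$ with $\|\theta'\|\le R$. Inputs that are not weak at $\theta'$ have margin at least $\omega\gamma/2\ge\rho$. Hence $J(w)\le\Lambda(Q)$.

If $0<w_0<\omega$, the anchor has margin $w_0/2$ and mass at least $\sqrt2\omega$. Since $2\rho\le\omega$,
$$J(w)\le1-\sqrt2\,\omega\min\{1,w_0/(2\rho)\}\le1-\sqrt2w_0=\Phi_1(\sqrt2w_0).$$

If $w_0\le0$, then $\Phi_1(\sqrt2w_0)=1$. ∎

Each construction lists inputs with *weights* of total at most $4$. The target gives each listed input $\eta$ times its weight and puts the remaining mass on the anchor. Target labels are assigned by a *teacher*: a point $\theta^*$ of the unit ball whose predicted label has gap at least $\gamma$ on every target input. Then $f_{\theta^*}$ has margin at least $\rho$ on both domains, so $\lambda=0$.

An output with $w_0\le0$ misclassifies the anchor and has error at least $1-4\eta$. Every output with $w_0>0$ has error at most $4\eta$. We may therefore assume that a proper learner outputs a point $\theta=(r,v)$, of arbitrary norm.

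In Sections B.2–B.4, some inputs carry an index $j\in\{1,\dots,N\}$ and depend on hidden signs attached to $j$. The signs and the teacher are drawn independently and uniformly, and the weights depend on neither. Call $j$ *unseen* if no sampled input has index $j$. At least $N-m$ indices are unseen. Conditionally on the samples and the learner's randomness, the teacher and the signs of unseen indices remain independent and uniform. A lower bound on average over these choices holds for at least one choice.

### B.2. Two Classes

Take $R^2=1.01$, $\gamma=0.005$, $r\in\mathbb R^3$ and $v\in\mathbb R^N$. Let $u_1,\dots,u_4$ be the unit vertices of a regular tetrahedron, so that $\sum_iu_i=0$ and $\langle u_i,u_l\rangle=-1/3$ for $i\ne l$. The inputs are:

- *cores* $(i,j)$, given by $[\sigma_jv_j/10-\langle u_i,r\rangle]$, each of weight $1/(4N)$;
- *caps* $i$, given by $[0.99-\langle u_i,r\rangle]$, each of weight $3/4$.

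The teachers are the four points $(u_l,0)$. Teacher $l$ gives label $2$ to cap $l$ and to the cores $(l,j)$, and label $1$ to everything else. All its gaps are at least $0.01$.

*The value of opt.* Suppose that $\|\theta\|\le R$ and cap $l$ is weak at $\theta$. Then $\langle u_l,r\rangle>0.985$, so $\|r-u_l\|^2\le1.01+1-1.97=0.04$. Hence
$$\langle u_i,r\rangle<-0.13\qquad\text{for all }i\ne l.\tag{7}$$
Since $|v_j|/10\le0.101$, only cap $l$ and the cores $(l,j)$ can be weak. Their total weight is $3/4+1/4=1$. If no cap is weak, only cores can be weak, and their total weight is also $1$. Thus $\Lambda(Q)\le\eta$. The point $(0,\sigma/\sqrt N)$ labels every input $1$, so Lemma B.1 gives $\mathrm{opt}\le\eta$.

*The error.* Every listed input receives label $2$ from exactly one of the four teachers. Let $W_2$ be the total weight that the output labels $2$. The error averaged over the teacher is
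$$\eta\,(1+W_2/2).\tag{8}$$
Fix an unseen $j$ and put $z=v_j/10$. Split the eight numbers $\pm z-\langle u_i,r\rangle$ into two quadruples, using the sign patterns $(+,+,-,-)$ and $(-,-,+,+)$ over $i=1,\dots,4$. Each quadruple sums to zero, so each contains a nonpositive number. Averaging over $\sigma_j$, at least one of the four cores with index $j$ is labeled $2$ in expectation. Hence $\mathbb EW_2\ge\frac14(1-m/N)$, and
$$\mathbb E\,\mathrm{err}_Q(\hat h)\ge\eta\Big(\frac98-\frac{m}{8N}\Big).$$
With $N=d-4$, this proves Theorem 3.6(a) for $k=2$.

The construction is valid for every $k$. On it, any prediction at a listed input is wrong with probability at least $1/4$ over the teacher. So every learner, proper or not, has average error at least $\eta\ge\mathrm{opt}$. This gives the lower bound in part 3 of Theorem 3.2. ∎

### B.3. Three or More Classes

Fix $\alpha\in(0,0.1]$. Take $\gamma=\alpha^2$, $R=1+\gamma$, $r\in\mathbb R^2$ and $v\in\mathbb R^N$. For $s,s'\in\{\pm1\}$, the inputs are:

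- *cores* $(s,j)$, each of weight $1/(2N)$, with scores
$$\big(sr_1+\sigma_jv_j/10,\ \ 0,\ \ -sr_1-1+2\gamma,\ \ -1,\dots,-1\big);$$
- *caps* $(s,s',t)$, given by $[\,2(1-\gamma-sr_1)-s'(r_2-t)\,]$, where for each pair $(s,s')$ a weight of $1/2$ is spread uniformly over $t\in[-\alpha/2,\alpha/2]$.

The four teachers have $r=(s_0(1-\gamma),\,s_0'\alpha)$ and $v=0$, with $s_0,s_0'\in\{\pm1\}$. They lie in the unit ball because $(1-\gamma)^2+\gamma\le1$. Such a teacher gives label $1$ to the cores with $s=s_0$ and label $3$ to the other cores. It gives label $2$ to the caps with $(s,s')=(s_0,s_0')$ and label $1$ to the other caps. All its gaps are at least $\min\{\gamma,\alpha/2\}=\gamma$.

*The value of opt.* Let $\|\theta\|\le R$. A cap with $sr_1\le1/4$ has gap at least $2(0.99-0.25)-1.06>\gamma$ for label $1$. So if $|r_1|\le1/4$, only cores can be weak, and their total weight is $1$.

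Otherwise let $s=\operatorname{sgn}r_1$. The cores $(s,j)$ have gap at least $0.25-0.101>\gamma$, so the weak cores weigh at most $1/2$. The caps with first index $-s$ are not weak. The cap $(s,s',t)$ has gap at least $-4\gamma-s'(r_2-t)$. It can thus be weak for both values of $s'$ only if $|r_2-t|<5\gamma$, which holds for at most a $10\alpha$ fraction of the values of $t$. The weak caps therefore weigh at most $\frac12(1+10\alpha)$.

The point $(0,\sigma/\sqrt N)$ labels every input $1$. By Lemma B.1, $\mathrm{opt}\le\eta(1+5\alpha)$.

*The error.* The output uses only the labels $1$, $2$ and $3$. On a core, labels $1$ and $3$ are each wrong with probability $1/2$ over the teacher, and label $2$ is always wrong. On a cap, the output uses label $1$ or $2$, and these are wrong with probabilities $1/4$ and $3/4$. So (8) holds again. There are two cases.

If $|r_1|<1-2\gamma$, the third score of every core is negative. For an unseen $j$, the four numbers $\pm r_1\pm v_j/10$ form two opposite pairs, so at least two of them are nonpositive. Hence the conditional expectation of $W_2$ is at least $\frac12(1-m/N)$.

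If $|r_1|\ge1-2\gamma$, let $s=\operatorname{sgn}r_1$. The first score of the cap $(s,s',t)$ is at most $2\gamma-s'(r_2-t)$. One of the two values of $s'$ is therefore labeled $2$ unless $|r_2-t|<2\gamma$. Hence $W_2\ge\frac12(1-4\alpha)$.

For $m\le4\alpha N$, the expected error is thus at least $\eta(5/4-\alpha)$. Take $N=d-3$, and choose $\alpha$ so that $5/4-\alpha>c(1+5\alpha)$. This completes the proof of Theorem 3.6(a). ∎

### B.4. High Probability

Let $k\ge3$. Take $R^2=1.01$, $\gamma=0.005$, $r\in\mathbb R$ and $v\in\mathbb R^{N(k-2)}$. For $s\in\{\pm1\}$, the inputs are:

- *cores* $(s,j)$, each of weight $1/(2N)$, with scores
$$\big(sr,\ \ -sr-\tfrac12,\ \ \sigma_{j3}v_{j3}/10,\ \dots,\ \sigma_{jk}v_{jk}/10\big);$$
- *caps* $s$, given by $[\frac12-sr]$, each of weight $1/2$.

The teachers are $(s_0,0)$ with $s_0=\pm1$. Teacher $s_0$ gives label $2$ to cap $s_0$ and to the cores $(-s_0,j)$, and label $1$ to everything else. All its gaps are at least $1/2$.

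If $\|\theta\|\le R$ and cap $s$ is weak, then $sr>0.495$. In that case neither cap $-s$ nor any core $(s,j)$ is weak. If no cap is weak, only cores can be weak. Thus $\Lambda(Q)\le\eta$. The point $(0,-\sigma/\|\sigma\|)$ labels every input $1$, so $\mathrm{opt}\le\eta$.

Given the output, choose $s$ with $sr\ge0$. With conditional probability $1/2$ the teacher is $s_0=-s$. The output then errs on cap $-s$ and on all cores $(s,j)$, which have total weight $1$.

It is correct on a core $(-s,j)$ only if $\sigma_{jy}v_{jy}<0$ for every $y\ge3$. For an unseen $j$, this has probability at most $2^{2-k}$. So the correctly labeled weight among these cores has conditional mean at most $\frac12(2^{2-k}+m/N)$. By Markov's inequality, it is at most twice this value with conditional probability at least $1/2$. Hence, with probability at least $1/4$,
$$\mathrm{err}_Q(\hat h)\ge\eta\big(\tfrac32-2^{2-k}-m/N\big).$$
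Taking $N=\lfloor(d-2)/(k-2)\rfloor$ proves Theorem 3.6(b). For $k=2$, the lower bound in part 2 of Theorem 3.2 follows from part 1, since a ratio with high probability is also a ratio in expectation. ∎

### B.5. Minimizers of the Empirical Bound

We prove Theorem 3.7. Use the parameters and the tetrahedron of Section B.2. Fix $\alpha\in(0,1/4)$, and put
$$\zeta=\frac1{100\sqrt m},\qquad\xi=\frac{\alpha\eta}{20},\qquad p_1=1-3\alpha,\qquad p_2=p_3=p_4=\alpha .$$
The inputs are:

- *group* $1$, consisting of the $N$ inputs $[v_j/10-\langle u_1,r\rangle]$, each of weight $p_1/N$;
- *groups* $i=2,3,4$, each consisting of the single input $[-\zeta-\langle u_i,r\rangle]$, of weight $p_i$;
- *caps* $i$ as in Section B.2, now of weight $1-p_i$.

The total weight is $4$. Each $(u_l,0)$ is a teacher, and it gives label $2$ exactly to group $l$ and cap $l$. We label $Q$ by teacher $2$.

By (7), the inputs weak at a point with $\|\theta\|\le R$ all lie in one of five sets: the union of the four groups, or the union of group $l$ and cap $l$ for some $l$. Each of these sets has mass $\eta$. The point $(-u_1/10,0)$ gives label $1$ to everything except groups $2$, $3$ and $4$. Hence $\mathrm{opt}\le\eta(1+3\alpha)$.

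By Hoeffding's inequality, the following hold with probability tending to $1$ as $m\to\infty$, uniformly in $N$:

- each of the five sets has empirical mass at most $\eta+\xi$;
- the listed inputs have total empirical mass within $\xi$ of $4\eta$;
- each group and each cap has empirical mass at least $\alpha\eta/2$.

Assume these events. Set $r=6\zeta u_1$, with $v_j=0.9/\sqrt m$ for sampled $j$ and $v_j=0$ otherwise. This point lies in the unit ball and labels every sampled input $1$. Since $\widehat P=P$, Lemma B.1 applied to $\widehat Q$ gives $\inf\widehat B\le\eta+\xi$.

Now let $f=f_w$ be any $\xi$-minimizer, so that $\widehat B(f)\le\eta+2\xi$. The MDD is nonnegative, as the choice $f'=0$ shows. So the source loss of $f$ is at most $\eta+2\xi$, which forces $w_0\ge1/2$. Write $w=w_0(1,r,v)$; then $\|v\|\le2$.

By Lemma 2.1(a), $h_f$ disagrees with each of the four teachers on empirical mass at most $\eta+2\xi$. Averaging over the teachers as in (8),
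$$\tfrac14(4\eta-\xi)+\tfrac12\,\widehat Q(h_f=2)\le\eta+2\xi .$$
So $\widehat Q(h_f=2)\le4.5\,\xi<\alpha\eta/2$. Therefore $h_f$ gives label $1$ to all four caps and to groups $2$, $3$ and $4$. In particular,
$$\langle u_1,r\rangle=-\sum_{i\ge2}\langle u_i,r\rangle>3\zeta .$$
An input of group $1$ can then receive label $1$ only if $v_j>30\zeta=0.3/\sqrt m$. Since $\|v\|\le2$, this holds for fewer than $45m$ indices.

Thus $h_f$ disagrees with teacher $2$ on group $2$, on cap $2$, and on all but $45m$ inputs of group $1$. Hence
$$\mathrm{err}_Q(h_f)\ge\eta\,(2-3\alpha-45m/N).$$
Take $N=d-4$, choose $\alpha$ so that $2-3\alpha>c(1+3\alpha)$, and then choose $a$ small enough. ∎

## C. Analysis of the Algorithms

**Proof of Proposition 4.1.** We use Theorem 4.4 of Hazan and Kale (2012). On a compact convex set of diameter $D$, their deterministic algorithm has regret $O(GDT^{3/4})$ against any sequence of $T$ convex $G$-Lipschitz costs. It performs one linear optimization per round, and each iterate is an explicit convex combination of the starting point and the solutions found so far.

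Run this algorithm on the convex hull of $\psi(\mathcal F)$, starting from a point of $\psi(\mathcal F)$. The hull is compact and has diameter at most $2$. Linear optimization over it is one call to the auxiliary oracle. The iterate in round $j$ is $\mathbb E_{\mu_j}\psi$ for an explicit finitely supported $\mu_j$. Supply the linear cost $-\langle\mathbb E_{\mu_j}\phi,\cdot\rangle$, which is $\sqrt{k+1}$-Lipschitz. For $\bar\mu=\frac1T\sum_j\mu_j$, the regret bound reads
$$\sup_\nu V(\bar\mu,\nu)\le\frac1T\sum_{j=1}^TV(\mu_j,\mu_j)+O\big(\sqrt k\,T^{-1/4}\big).$$
By (5), $T=O(k^2/\epsilon^4)$ rounds give (2). The point mass constructed in Appendix A.1 needs only the maximization of $\mathbb E_{\widehat Q}[\mathbf 1_Sa_{f''}]$, which is one call. ∎

**Proof of Proposition 4.2.** Let $\widehat Q_+$ consist of the target sample and the test point, with their hidden labels. Let $\widehat B_+$ be the corresponding objective. The selected function $f$ is symmetric in these $m+1$ exchangeable points. So the expected error on the test point equals $\mathbb E\,\mathrm{err}_{\widehat Q_+}(h_f)$.

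For any fixed $f_0,f'\in\mathcal F$, Lemma 2.1(b) gives
$$\mathrm{err}_{\widehat Q_+}(h_f)\le\widehat B_+(f_0)+\epsilon+\mathrm{err}^{(\rho)}_{\widehat P}(f')+\mathrm{err}^{(\rho)}_{\widehat Q_+}(f').$$
Take expectations, apply (6) with $m+1$ target points, and take the infimum over $f_0$ and $f'$. This proves the proposition, and with it the upper bound in part 3 of Theorem 3.2. ∎
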